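\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\rb}{\mathbf{r}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\Qn}{\tilde{Q}_{\mathbf{n}}}
\newcommand{\qe}{\tilde{q}_{\mathbf{r},\epsilon}}
\newcommand{\toD}{\overset{\mathrm{D}}{\to}}
\newcommand{\toP}{\overset{\mathrm{P}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inference for R\'enyi Entropy Functionals:\\
a Short Proof by Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integrals of products of powers of two densities, such as the one that defines
the R\'enyi entropy of integer order, can be estimated by counting
$\ep$-close observations in two samples. K\"allberg, Leonenko and Seleznjev
proved consistency and asymptotic normality of these estimators by means of the
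theory of generalized $U$-statistics. We give a short proof that needs none of
that theory. The estimator is an average of split-sample estimators built from
products of independent kernel density estimators, and the whole analysis then
rests on the variance of one binomial variable. The same argument covers
discrete distributions, sharpens the variance bound, and extends to unbounded
densities.
\end{abstract}

\section{Introduction}

Suppose that the random vectors $X$ and $Y$ in $R^d$ have densities $p_X$ and
$p_Y$. For a pair of integers $\rb=(r_1,r_2)$ with $r_1\ge1$, $r_2\ge0$, and
$r:=r_1+r_2\ge2$, the \emph{R\'enyi entropy functional} and the associated
entropy are
\[
q_\rb=q_{r_1,r_2}:=\int p_X(x)^{r_1}p_Y(x)^{r_2}\,dx,
\qquad h_\rb:=\frac{\log q_\rb}{1-r}.
\]
The choice $r_2=0$ gives the entropy of R\'enyi (1961), while $h_{1,1}$ governs
the size of approximate joins in random databases. A natural way to estimate
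$q_\rb$ is to count the groups of $r$ observations that lie within a small
distance $\ep$ of one of their members.

Such estimators are studied by Leonenko and Seleznjev (2010) for $\rb=(2,0)$
and by K\"allberg, Leonenko and Seleznjev (2011), cited below as KLS, for
general $\rb$. The main result of KLS, their Theorem 2, gives consistency and
asymptotic normality. Its proof starts from the exact variance formula for
two-sample $U$-statistics and bounds a covariance for every way in which two
groups of observations can overlap. It then uses the Hoeffding decomposition,
estimates the remainder, finds the limits of the projections, and applies the
Lindeberg--Feller theorem. K\"allberg and Seleznjev (2012) weaken the conditions
for consistency, using the same variance formula and overlap bounds. For
quadratic functionals, see also Gin\'e and Nickl (2008) and Krishnamurthy et
al.\ (2014). These two papers rely on the Hoeffding decomposition as well, as do
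the general normal approximations of D\"obler and Peccati (2019).

In this paper, we prove the theorem of KLS without the variance formula, the
overlap bounds, the Hoeffding decomposition, or triangular arrays. We give each
of the $r$ arguments of the kernel its own block of observations. Since the
kernel is a product, the resulting statistic is built from a product of
\emph{independent} density estimators, whose moments simply multiply. A single
second moment bound then yields both the variance estimate and the normal limit.
The only tools are Jensen's inequality, bounded convergence, the central limit
theorem for independent and identically distributed (i.i.d.) variables, and
Slutsky's theorem.

The devices that we combine are known. Averaging over permutations of the sample
goes back to Hoeffding (1963). The version with $r$ long blocks is, for one
sample, Lemma 2.3 of Ritzwoller and Syrgkanis (2026). They apply it to the terms
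of the Hoeffding decomposition, whereas we use it in place of that
decomposition. Conditioning on the other blocks is the usual sample-splitting
argument of semiparametric statistics (see Schick, 1986, and, for several
blocks, Newey and Robins, 2018). Comparing the estimator with a linear statistic
that does not depend on $\ep$ follows Gin\'e and Nickl (2008). No result from
these papers is assumed below.

We now fix the notation, which mostly agrees with that of KLS. The samples
$X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ are independent and consist of
i.i.d.\ copies of $X$ and $Y$. Put $\nb:=(n_1,n_2)$ and $n:=n_1+n_2$. All limits
are taken as $n\to\infty$ with $n_1/n\to p\in(0,1)$ and $\ep=\ep(\nb)\to0$. The
symbols $\toD$ and $\toP$ stand for convergence in distribution and in
probability. Let $b=b_1(d)\ep^d$ be the volume of a Euclidean ball of radius
$\ep$, write $I(\cdot)$ for an indicator, and set
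\[
w(x):=\frac{I(|x|\le\ep)}{b},\qquad
\psi(z_1,\ldots,z_r):=\prod_{k=2}^r w(z_k-z_1).
\]
The estimator $\Qn$ of $q_\rb$ is the arithmetic mean of the values
\begin{equation}\label{eq:def}
\psi(X_{i_1},\ldots,X_{i_{r_1}},Y_{j_1},\ldots,Y_{j_{r_2}})
\end{equation}
over all ordered choices of distinct $i_1,\ldots,i_{r_1}$ and distinct
$j_1,\ldots,j_{r_2}$. This is the estimator of KLS. They average over the two
unordered index sets and the centre $i_1$, and each such choice corresponds to
$(r_1-1)!\,r_2!$ equal terms in \eqref{eq:def}. Write $\qe:=\E\Qn$ and
$v_\nb^2:=\Var(\Qn)$.

With $g_X:=p_X^{r_1-1}p_Y^{r_2}$ and $g_Y:=p_X^{r_1}p_Y^{r_2-1}$, let
\begin{align*}
\zeta_{1,0}&:=\Var(g_X(X))=q_{2r_1-1,2r_2}-q_\rb^2,\\
\zeta_{0,1}&:=\Var(g_Y(Y))=q_{2r_1,2r_2-1}-q_\rb^2,\\
\kappa&:=r_1^2\zeta_{1,0}/p+r_2^2\zeta_{0,1}/(1-p).
\end{align*}
Define a linear statistic and a remainder by
\begin{align*}
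S_\nb&:=\frac{r_1}{n_1}\sum_{i=1}^{n_1}(g_X(X_i)-q_\rb)
       +\frac{r_2}{n_2}\sum_{i=1}^{n_2}(g_Y(Y_i)-q_\rb),\\
R_\nb&:=\Qn-\qe-S_\nb .
\end{align*}
If $r_2=0$, the terms involving $g_Y$ or $\zeta_{0,1}$ are omitted. Finally, let
$K_\nb$ be obtained from $\kappa$ by replacing $p$ with $n_1/n$ and each
functional $q$ with its estimator, and put $k_\nb:=\max(K_\nb,1/n)$ and
$H_\nb:=\log(\max(\Qn,1/n))/(1-r)$.

The results are stated in Section \ref{se:Main}, where Theorems 1--3 are
numbered as their counterparts in KLS. Section \ref{se:App} gives an application
to Bregman distances and an example concerning the variance bound. All theorems
are proved in Section \ref{se:Proofs}.

\section{Main Results}\label{se:Main}

\subsection{Discrete Distributions}

If $p_X$ and $p_Y$ are probability mass functions on $N^d$, we take $\ep=0$ and
$b=1$ and read $dx$ as the counting measure. The estimator then counts exact
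coincidences, and $\qe=q_\rb$.

\begin{theorem}\label{th:disc}
In the discrete case, $\sqrt n(\Qn-q_\rb)\toD N(0,\kappa)$. If $\kappa>0$, then
also
\begin{equation}\label{eq:stud}
\frac{\sqrt n\,(\Qn-q_\rb)}{k_\nb^{1/2}}\toD N(0,1),\qquad
\frac{\sqrt n\,(1-r)\Qn(H_\nb-h_\rb)}{k_\nb^{1/2}}\toD N(0,1).
\end{equation}
\end{theorem}

\subsection{Continuous Distributions}

The main theorem is the following.

\begin{theorem}\label{th:main}
Let the densities $p_X$ and $p_Y$ be bounded and continuous almost everywhere.
\begin{itemize}
\item[(i)] We have $\E\Qn\to q_\rb$ and
\begin{equation}\label{eq:var}
v_\nb^2=\Oh\bigl(n^{-1}+n^{-r}\ep^{-d(r-1)}\bigr).
\end{equation}
In particular, if $\lambda_\nb:=n\ep^{d(1-1/r)}$ is bounded away from zero, then
\begin{equation}\label{eq:varKLS}
v_\nb^2=\Oh\bigl(n^{-1}\ep^{d(1/r-1)}\bigr),
\end{equation}
and if $\lambda_\nb\to\infty$, then $\Qn\to q_\rb$ in mean square.
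\item[(ii)] If $n\ep^d\to\infty$, then $n\E R_\nb^2\to0$ and
\[
\sqrt n(\Qn-\qe)\toD N(0,\kappa).
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} KLS allow only finitely many discontinuities and
assume $\zeta_{1,0},\zeta_{0,1}>0$ in (ii). We do not need positivity, with
$N(0,0)$ understood as the point mass at zero. They state \eqref{eq:varKLS} with
no condition on $\lambda_\nb$, but the first inequality of their proof uses
$\lambda_\nb\ge1$. Our condition cannot be dropped: Section \ref{se:Ex} shows
that, for $q_\rb>0$, it is necessary for \eqref{eq:varKLS}. The bound
\eqref{eq:var} holds for every sequence $\ep\to0$.

\medskip
Centring at $q_\rb$ requires some smoothness. Let $H^{(\alpha)}(C)$ consist of
the bounded functions that are $\alpha$-H\"older with constant $C$, if
$0<\alpha\le1$, or whose first partial derivatives are $(\alpha-1)$-H\"older
with constant $C$, if $1<\alpha\le2$.

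\begin{theorem}\label{th:bias}
Suppose that both densities belong to $H^{(\alpha)}(C)$.
\begin{itemize}
\item[(i)] For some constant $C_1$, we have $|\qe-q_\rb|\le C_1\ep^\alpha$.
\item[(ii)] Let $\alpha\le d/2$ and $\ep\sim cn^{-\gamma}$, where $c>0$ and
$0<\gamma\le r/(2\alpha+d(r-1))$. Then
$\Qn-q_\rb=\Oh_{\mathrm P}(n^{-\alpha\gamma})$. If $q_\rb>0$, the same bound
holds for $H_\nb-h_\rb$.
\item[(iii)] If $n\ep^d\to\infty$ and $n\ep^{2\alpha}\to0$, then
$\sqrt n(\Qn-q_\rb)\toD N(0,\kappa)$. If moreover $\kappa>0$, then
\eqref{eq:stud} holds.
\end{itemize}
\end{theorem}

The rate in Theorem 3(ii) of KLS corresponds to
$\gamma=1/(2\alpha+d(1-1/r))$, the value used in their proof. Owing to
\eqref{eq:var}, larger values of $\gamma$, and so faster rates, are admissible
here. Part (iii) includes their case $\alpha>d/2$, $\ep\sim L(n)n^{-1/d}$, with
a slowly varying $L(n)\to\infty$.

Boundedness and continuity can be traded for an integrability condition.

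\begin{theorem}\label{th:Lp}
The conclusions of Theorem \ref{th:main} hold for all densities
$p_X,p_Y\in L^{2r-1}(R^d)$.
\end{theorem}

Under this condition, K\"allberg and Seleznjev (2012) prove consistency for all
$r$ and asymptotic normality for $r=2$. When $r_2=0$, the condition on $p_X$ is
equivalent to $\kappa<\infty$.

\section{An Application and an Example}\label{se:App}

\subsection{Bregman Distances}

For an integer $s\ge2$, the Bregman distance between the two densities is
\[
B_s=q_{0,s}+\frac{1}{s-1}\,q_{s,0}-\frac{s}{s-1}\,q_{1,s-1}.
\]
Estimate the three terms from the same data, exchanging the roles of the samples
for $q_{0,s}$, and call the result $\hat B_s$. KLS note that this estimator is
consistent. By Theorems \ref{th:main}(ii) and \ref{th:bias}(i), under the
conditions of Theorem \ref{th:bias}(iii) each of the three errors equals its
linear statistic up to $\mathrm{o}_{\mathrm P}(n^{-1/2})$. Adding these
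statistics, we obtain $\sqrt n(\hat B_s-B_s)\toD N(0,\sigma^2)$, where
\[
\sigma^2=\frac{s^2}{p(s-1)^2}\Var\bigl((p_X^{s-1}-p_Y^{s-1})(X)\bigr)
+\frac{s^2}{1-p}\Var\bigl((p_Y^{s-1}-p_Xp_Y^{s-2})(Y)\bigr).
\]

\subsection{The Variance for Very Small Radii}\label{se:Ex}

Take any densities as in Theorem \ref{th:main} with $q_\rb>0$, for instance both
uniform on the unit cube. The estimator is a mean of at most $n^r$ terms, each
equal to $0$ or $b^{1-r}$. Hence $\Qn^2\ge n^{-r}b^{1-r}\Qn$, and therefore
\[
v_\nb^2\ge b_1(d)^{1-r}\lambda_\nb^{-r}\,\qe-\qe^{\,2}.
\]
If $\lambda_\nb\to0$ along a subsequence, then
$\lambda_\nb v_\nb^2\to\infty$ along it, because $r\ge2$ and $\qe\to q_\rb>0$.
Thus \eqref{eq:varKLS} fails unless $\lambda_\nb$ is bounded away from zero.

\section{Proofs}\label{se:Proofs}

Let $m:=\lfloor\min(n_1,n_2)/r\rfloor$. This number is of exact order $n$, and
we may assume $m\ge1$. Fix $r$ disjoint blocks of $m$ observations each, the
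first $r_1$ from the $X$-sample and the other $r_2$ from the $Y$-sample. The
blocks need not exhaust the samples. For block $k$, let $P_k$ be the
distribution of its observations, $f_k\in\{p_X,p_Y\}$ the density of $P_k$, and
$\hat P_k$ the empirical distribution. Note that $\hat P_1,\ldots,\hat P_r$ are
independent.

Write $\mu g:=\int g\,d\mu$, and consider the multilinear form
\[
\Lambda(\mu_1,\ldots,\mu_r):=\int\psi\,d\mu_1\cdots d\mu_r,
\]
for which $\Lambda(P_1,\ldots,P_r)=\qe$. With $\delta_z$ the point mass at $z$,
put, for $j=1,\ldots,r$,
\begin{gather*}
G_j(z):=\Lambda(P_1,\ldots,P_{j-1},\delta_z,\hat P_{j+1},\ldots,\hat P_r),
\qquad g_j(z):=\prod_{k\ne j}f_k(z),\\
\Delta_j:=\int\E\bigl(G_j(z)-g_j(z)\bigr)^2f_j(z)\,dz.
\end{gather*}
Thus $g_j=g_X$ for $j\le r_1$, $g_j=g_Y$ for $j>r_1$, and $P_jg_j=q_\rb$.

\begin{lemma}\label{le:split}
If $P_jg_j^2<\infty$ for all $j$, then
$\E R_\nb^2\le(\Delta_1+\cdots+\Delta_r)/m$.
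\end{lemma}

\noindent\textit{Proof:} The split-sample version of $R_\nb$ is
\[
R^*:=\Lambda(\hat P_1,\ldots,\hat P_r)-\Lambda(P_1,\ldots,P_r)
-\sum_{j=1}^r(\hat P_j-P_j)g_j .
\]
Permute the observations within each of the two samples, recompute $R^*$, and
average over all $n_1!\,n_2!$ pairs of permutations. The first term of $R^*$ is
a mean of values of the form \eqref{eq:def}, and each of these averages to
$\Qn$. Likewise, $\hat P_jg_j$ averages to the mean of $g_j$ over the whole
sample that contains block $j$. So $R_\nb$ is an average of random variables
distributed as $R^*$, and Jensen's inequality gives
$\E R_\nb^2\le\E(R^*)^2$.

Now replace $\hat P_j$ with $P_j$ in $\Lambda$ one at a time, for
$j=1,\ldots,r$. The $j$th replacement subtracts $(\hat P_j-P_j)G_j$, whence
\[
R^*=D_1+\cdots+D_r,\qquad D_j:=(\hat P_j-P_j)(G_j-g_j).
\]
Given blocks $j+1,\ldots,r$, the function $G_j$ and the variables
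$D_{j+1},\ldots,D_r$ are fixed, while $D_j$ is a centred mean of $m$ i.i.d.\
variables. Consequently, the $D_j$ are orthogonal and
$\E D_j^2\le\Delta_j/m$. \hfill$\Box$

\begin{lemma}\label{le:prod}
Under the assumptions of Theorem \ref{th:main}, $\qe\to q_\rb$ and
$\Delta_j=\Oh\bigl((1+1/(mb))^{r-1}\bigr)$ for all $j$. If $mb\to\infty$, then
$\Delta_j\to0$.
\end{lemma}

\noindent\textit{Proof:} Let $\hat f_k(x):=\int w(y-x)\,\hat P_k(dy)$ be the
kernel density estimator from block $k$. Its mean $\bar f_k(x)$ is the average
of $f_k$ over the $\ep$-ball around $x$. Since $mb\hat f_k(x)$ is binomial,
\begin{equation}\label{eq:bin}
\E\hat f_k(x)^2\le\bar f_k(x)^2+\frac{\bar f_k(x)}{mb}.
\end{equation}
The product form of $\psi$ gives $G_1(z)=\prod_{k>1}\hat f_k(z)$ and
\begin{equation}\label{eq:G}
G_j(z)=\int w(z-x)\Bigl[f_1(x)\prod_{1<k<j}\bar f_k(x)
\prod_{k>j}\hat f_k(x)\Bigr]dx,\qquad j\ge2.
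\end{equation}

Fix $z$, and let $l_k$ and $u_k$ be the infimum and the supremum of $f_k$ on the
closed $2\ep$-ball around $z$. We see that $G_j(z)$ is a product, or an average
of products, of independent (possibly constant) factors, one for each $k\ne j$.
Factor $k$ has its mean in $[l_k,u_k]$ and, by \eqref{eq:bin}, second moment at
most $u_k^2+u_k/(mb)$. Multiplying the moments, and applying Jensen's inequality
to the average, we get
\begin{equation}\label{eq:key}
\prod_{k\ne j}l_k\le\E G_j(z)\le\prod_{k\ne j}u_k,\qquad
\E G_j(z)^2\le\prod_{k\ne j}\Bigl(u_k^2+\frac{u_k}{mb}\Bigr).
\end{equation}
Let $M$ be an upper bound for both densities. As $G_j,g_j\ge0$, it follows that
\[
\E(G_j(z)-g_j(z))^2\le2\bigl(M^2+M/(mb)\bigr)^{r-1}
\]
for every $z$, which proves the bound on $\Delta_j$.

For almost every $z$, both $l_k$ and $u_k$ tend to $f_k(z)$ for all $k$. At such
a point, \eqref{eq:key} gives $\E G_j(z)\to g_j(z)$. If $mb\to\infty$, it also
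gives $\limsup\E G_j(z)^2\le g_j(z)^2$, so that $\E(G_j(z)-g_j(z))^2\to0$. By
bounded convergence, $\qe=P_1(\E G_1)\to P_1g_1=q_\rb$, and $\Delta_j\to0$ if
$mb\to\infty$. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{th:main}:} Recall that
$\Qn-\qe=S_\nb+R_\nb$, and note that $mb$ is of exact order $n\ep^d$.

(i) Clearly $\E S_\nb^2=\Oh(n^{-1})$, and the two lemmas give
\[
\E R_\nb^2=\Oh\bigl(n^{-1}(1+(n\ep^d)^{-1})^{r-1}\bigr).
\]
This proves \eqref{eq:var}, that is,
$v_\nb^2=\Oh(n^{-1}+\lambda_\nb^{-r})$. The other assertions follow, since
$\lambda_\nb\le n$ for $\ep\le1$ and $\qe\to q_\rb$ by Lemma \ref{le:prod}.

(ii) Here the two lemmas give $n\E R_\nb^2\to0$. The statistic $S_\nb$ is a sum
of two independent centred means of i.i.d.\ variables whose distributions do not
depend on $\nb$. Hence $\sqrt n\,S_\nb\toD N(0,\kappa)$ by the classical central
limit theorem, and Slutsky's theorem applies. \hfill$\Box$

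\bigskip
The main theorem is now proved. It remains to derive the three supplementary
statements.

\bigskip
\noindent\textit{Proof of Theorem \ref{th:bias}:} This is the usual balance of
bias and variance, as in KLS.

(i) We have $|\bar f_k-f_k|\le\sqrt d\,C\ep^\alpha$ everywhere. For $\alpha\le1$
this is immediate. For $\alpha>1$ it follows from Taylor's formula, whose linear
term averages to zero over a ball. Therefore,
\[
|\qe-q_\rb|\le P_1\Bigl|\prod_{k>1}\bar f_k-\prod_{k>1}f_k\Bigr|
\le(r-1)M^{r-2}\sqrt d\,C\ep^\alpha .
\]

(ii) By (i) and \eqref{eq:var},
\[
\E(\Qn-q_\rb)^2=\Oh\bigl(n^{-2\alpha\gamma}+n^{-1}+n^{-r+\gamma d(r-1)}\bigr).
\]
The conditions on $\gamma$ and $\alpha$ give
$2\alpha\gamma\le r-\gamma d(r-1)$ and $2\alpha\gamma\le1$, so the first term
dominates. For the entropy, note that if $\Qn\toP q_\rb>0$, then with
probability tending to one the mean value theorem yields
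\begin{equation}\label{eq:delta}
(1-r)(H_\nb-h_\rb)=(\Qn-q_\rb)/\xi_\nb,\qquad\text{where }\xi_\nb\toP q_\rb .
\end{equation}

(iii) By (i), $\sqrt n(\qe-q_\rb)\to0$, so the first claim follows from Theorem
\ref{th:main}(ii). Since $n\ep^d\to\infty$, Theorem \ref{th:main}(i) shows that
all the estimators entering $K_\nb$ are consistent, and thus $k_\nb\toP\kappa$.
If $\kappa>0$, then $q_\rb>0$, because $g_X(X)$ and $g_Y(Y)$ are non-negative
with mean $q_\rb$. Now \eqref{eq:delta} and Slutsky's theorem give
\eqref{eq:stud}. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{th:disc}:} The proofs of both lemmas
apply to the counting measure, with $M=1$, $l_k=u_k=f_k(z)$, and
$mb=m\to\infty$. The first claim follows as in Theorem \ref{th:main}(ii). It
implies consistency for every $\rb$, so \eqref{eq:stud} follows as in Theorem
\ref{th:bias}(iii). \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{th:Lp}:} Put $s:=2r-1$. H\"older's
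inequality gives $P_jg_j^2<\infty$, so it suffices to verify the conclusions of
Lemma \ref{le:prod}. We use the standard facts that
$\|w*\phi\|_t\le\|\phi\|_t$ and $\|w*\phi-\phi\|_t\to0$ for $\phi\in L^t$,
$1\le t<\infty$. They show that $\bar f_k=w*f_k\to f_k$ in $L^t$ for
$1\le t\le s$. By H\"older's inequality, the integral of a product of at most
$s$ factors of the form $f_k$ or $\bar f_k$ then tends to the same integral with
the bars removed. In particular, $\qe\to q_\rb$.

From \eqref{eq:bin}, \eqref{eq:G}, Jensen's inequality, and Fubini's theorem,
\begin{align*}
\int f_1\,\E G_1^2&\le\int f_1\prod_{k>1}
\Bigl(\bar f_k^2+\frac{\bar f_k}{mb}\Bigr),\\
\int f_j\,\E G_j^2&\le\int\bar f_jf_1^2\prod_{k\ne1,j}
\Bigl(\bar f_k^2+\frac{\bar f_k}{mb}\Bigr),\qquad j\ge2.
\end{align*}
Each right-hand side is a polynomial in $1/(mb)$ of degree at most $r-1$. Its
coefficients converge, and its constant term tends to $P_jg_j^2$. This proves
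the bound on $\Delta_j$. Next, $\E G_1=\prod_{k>1}\bar f_k$ and
$\E G_j=w*(f_1\prod_{k\ne1,j}\bar f_k)$ for $j\ge2$, so $\E G_j\to g_j$ in
$L^{s/(r-1)}$. As $f_jg_j$ belongs to the dual space $L^{s/r}$, we get
$\int f_jg_j\,\E G_j\to P_jg_j^2$. If $mb\to\infty$, expanding the square in
$\Delta_j$ now gives $\limsup\Delta_j\le(1-2+1)P_jg_j^2=0$. \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=0.2in \itemindent=-0.2in \itemsep=2pt}

\item D\"obler, C., Peccati, G.: Quantitative CLTs for symmetric $U$-statistics
using contractions. Electron.\ J.\ Probab.\ \textbf{24} (2019), no.~5, 1--43

\item Gin\'e, E., Nickl, R.: A simple adaptive estimator of the integrated
square of a density. Bernoulli \textbf{14} (2008) 47--61

\item Hoeffding, W.: Probability inequalities for sums of bounded random
variables. J.\ Amer.\ Statist.\ Assoc.\ \textbf{58} (1963) 13--30

\item K\"allberg, D., Leonenko, N., Seleznjev, O.: Statistical inference for
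R\'enyi entropy functionals. arXiv:1103.4977 (2011). Also in: Conceptual
Modelling and Its Theoretical Foundations. Springer, Berlin (2012). Our
citations refer to the arXiv version

\item K\"allberg, D., Seleznjev, O.: Estimation of entropy-type integral
functionals. arXiv:1209.2544 (2012)

\item Krishnamurthy, A., Kandasamy, K., P\'oczos, B., Wasserman, L.: On
estimating $L_2^2$ divergence. arXiv:1410.8372 (2014)

\item Leonenko, N., Seleznjev, O.: Statistical inference for the $\ep$-entropy
and the quadratic R\'enyi entropy. J.\ Multivariate Anal.\ \textbf{101} (2010)
1981--1994

\item Newey, W.K., Robins, J.: Cross-fitting and fast remainder rates for
semiparametric estimation. arXiv:1801.09138 (2018)

\item R\'enyi, A.: On measures of entropy and information. In: Proc.\ 4th
Berkeley Symp.\ Math.\ Statist.\ Probab., Vol.~1 (1961) 547--561

\item Ritzwoller, D.M., Syrgkanis, V.: Order-explicit linearization of
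high-dimensional $U$-statistics. arXiv:2405.07860, version of July 2026

\item Schick, A.: On asymptotically efficient estimation in semiparametric
models. Ann.\ Statist.\ \textbf{14} (1986) 1139--1151

\end{list}

\end{document}
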